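\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Private Max Cover by Sampling and Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Dhulipala and Li: Max Cover has an efficient $(1-1/e-\eta,\tilde O(k/\epsilon))$-approximation under $\epsilon$-edge differential privacy. Our algorithm samples the elements, pads every set with a geometric number of dummy elements, and runs the ordinary deterministic greedy algorithm.

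The simplest earlier proof that we know, by Ghazi, Kamath, Kumar, Manurangsi and Sealfon, also samples the elements, but then analyzes $k$ adaptive rounds of the exponential mechanism. Here all randomness is drawn before the first set is chosen. Privacy rests on the fact that a real element can be exchanged for a single dummy without changing any greedy choice. Utility follows from the textbook greedy bound and one exponential moment. The same algorithm is node-private, and it also gives a polylogarithmic approximation for implicit Set Cover.
\end{abstract}

\section{Introduction}

An instance of Max Cover consists of subsets $\cS=(S_1,\ldots,S_m)$ of an $n$-element universe $\U$ and a budget $k\in[m]$. Writing $C(T)=\bigcup_{i\in S_T}S_i$ with $S_T=T$ for the elements covered by a set of indices $T\subseteq[m]$, the task is to find $T$ of size $k$ with $|C(T)|$ close to $\OPT=\max_{|T|=k}|C(T)|$. We call $T$ an $(\alpha,\Delta)$-approximation if $|C(T)|\ge\alpha\cdot\OPT-\Delta$. Dhulipala and Li~\cite{DL24} proposed solving this problem under \emph{edge-differential privacy}, which hides whether a given element lies in a given set.

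\begin{example}
A transit agency can post a notice at $k$ stations and wants as many riders as possible to see it. Here $S_i$ is the set of riders who use station $i$. Edge-privacy ensures that the choice of stations reveals little about whether a particular rider uses a particular station.
\end{example}

Although one membership is a small change to the input, it can affect every step of a greedy algorithm.

\begin{example}\label{ex:cascade}
Suppose that $S_1$ is chosen first, and delete an element $u$ from $S_1$. Every other set containing $u$ now offers one more uncovered element, and it keeps this advantage until $u$ is covered. Paying separately for privacy in each of the $k$ steps leads to additive error $\tilde O(k^2/\epsilon)$.
\end{example}

\subsection{Our Contributions}

We give a new proof of the following explicit form of the main theorem of~\cite[Theorem~1.3]{DL24}.

\begin{theorem}\label{thm:main}
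For all $\epsilon>0$ and $\eta,\beta\in(0,1)$, there is a polynomial-time $\epsilon$-edge differentially private algorithm for Max Cover whose output $T$ satisfies, with probability at least $1-\beta$,
\[
|C(T)|\ge\Bigl(1-\frac1e-\eta\Bigr)\OPT-\Delta,
\qquad\text{where}\quad
\Delta=\frac{6}{\eta\epsilon}\Bigl(k\ln\frac{9m}{k}+\ln\frac1\beta\Bigr).
\]
\end{theorem}

For constant $\eta$, $\beta=1/n^2$ and $m\le\mathrm{poly}(n)$ (as is implicit in~\cite{DL24}), the additive error is $O(k\log n/\epsilon)$, compared with $O(k\log^3n/\epsilon)$ there.

The proof rests on an observation about the non-private greedy algorithm. Delete an element $u$ from all sets, and give one new dummy element to the set that was the first to cover $u$. Then greedy makes exactly the same choices as before (Lemma~\ref{lem:exchange}). So the effect of $u$ on the entire run can be reproduced by adding $1$ to a single dummy count, and it is enough to randomize the input once. Since we then run exact greedy on an ordinary Max Cover instance, its classical guarantee applies unchanged. The proof of Theorem~\ref{thm:main} uses only the definition of privacy, Markov's inequality and a union bound.

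The argument also yields the other approximation guarantees of~\cite{DL24}. Its node-private versions do not lose a factor of the maximum element degree.

\begin{theorem}[informal]\label{thm:intro-set-cover}
For $\epsilon\le1$, the same algorithm is an $\epsilon$-edge differentially private $O(\log n\log m/\epsilon)$-approximation for implicit Set Cover.
\end{theorem}

\begin{corollary}\label{cor:node}
Theorems~\ref{thm:main} and~\ref{thm:intro-set-cover} hold with the same bounds under $\epsilon$-node differential privacy.
\end{corollary}

Our contribution is the algorithm and its analysis. Guarantees of essentially this quality, and a better one for Set Cover, already follow from~\cite{GKKMS24}.

\subsection{Related Work}

Gupta et al.~\cite{GLMRT10} initiated the study of private covering problems. They make each greedy choice with the exponential mechanism~\cite{MT07} and obtain approximate node-privacy. The intuition that an element should pay only for the set that first covers it is theirs. Later work treated more general submodular problems~\cite{MBKK17,CNZ21}.

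Dhulipala and Li~\cite{DL24} add Laplace noise to the parallel algorithm of~\cite{BPT11}, and analyze it through maximal nearly independent sets and approximate prefix optimality.\footnote{Their privacy proof assigns $\ell_1$-sensitivity $1$ to the vector of residual set sizes. We could not verify this step, because of the effect in Example~\ref{ex:cascade}. Nothing here depends on it.} We use neither notion, and our algorithm is sequential.

The closest work is by Ghazi et al.~\cite{GKKMS24}. For $\epsilon<1$, they obtain additive error $O(k\log(m/\beta)/(\eta\epsilon))$ for decomposable submodular maximization under pure node-privacy. This gives edge-privacy too, since changing a membership amounts to removing an element and adding another. Their proof has four parts:
\begin{enumerate}
\item a one-sided privacy bound for the repeated exponential mechanism;
\item the observation that sampling turns a one-sided bound into a two-sided one;
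\item the utility theorem of~\cite{GLMRT10}, which combines the accuracy of the exponential mechanism with an analysis of greedy under inexact choices;
\item upper and lower Chernoff bounds showing that the sample preserves the value of every solution.
\end{enumerate}
We take the second part from them, and it is the content of Theorem~\ref{thm:privacy}. The exchange of an element for a dummy replaces the first part and makes the third unnecessary. In place of the fourth, a single one-tailed estimate handles the sampling error and the noise together.

Several other ingredients have precedents. Murakami, Sei and Eriguchi~\cite{MSE25} release histograms under pure privacy by sampling and adding geometrically many dummies, which is our perturbation in the case of disjoint sets. When sets overlap, the perturbed instance is not itself private, so a property of greedy is needed. Shifting one noise variable to preserve a winner is the standard argument for Report Noisy Max~\cite{DR14}. Perturbing the input once and running a non-private algorithm is also a known approach to private spanning trees~\cite{Sea16,PRWZ25}, where the analysis reported in~\cite[Section~6]{IPR26} likewise bounds the total noise of each solution before taking a union bound. We have not found Lemma~\ref{lem:exchange} in earlier work.

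\section{Preliminaries}

\subsection{Differential Privacy for Coverage Problems}\label{sec:dp}

The universe $\U$ and the numbers $m,k$ are public. Our algorithms output indices of sets, so they have finitely many possible outputs.

\begin{definition}[\cite{DMNS06}]
A mechanism $\mathcal M$ with finitely many outputs is \emph{$\epsilon$-differentially private} for a symmetric neighbor relation if $\Pr[\mathcal M(\cS)=y]\le e^\epsilon\Pr[\mathcal M(\cS')=y]$ for all neighbors $\cS,\cS'$ and all outputs $y$.
\end{definition}

\begin{definition}
Set systems $\cS$ and $\cS'$ are \emph{element-neighbors} if there is an element $u\in\U$ such that $S_i\setminus\{u\}=S_i'\setminus\{u\}$ for every $i$.
\end{definition}

We prove privacy for element-neighbors, which implies both notions in~\cite{DL24}. For \emph{edge-privacy}, neighbors differ in one element of one set, which is a special case. For \emph{node-privacy}, the sets are public, only the elements of a private subset $W\subseteq\U$ need covering, and neighboring subsets differ in one element. In that model we run the algorithm on $(S_i\cap W)_{i\in[m]}$, and neighboring subsets give element-neighbors.

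\subsection{The Greedy Algorithm}

The \emph{gain} of an index $j$ is the number of elements of $S_j$ not yet covered. The greedy algorithm repeatedly chooses an unchosen index of largest gain, breaking ties toward the smallest index, until it has ordered all of $[m]$. We recall its classical guarantee.

\begin{lemma}[\cite{NWF78}]\label{lem:greedy}
For any $T^*\subseteq[m]$ of size $k$ and any $t\le m$, the first $t$ greedy choices cover at least $(1-e^{-t/k})|C(T^*)|$ elements.
\end{lemma}
\begin{proof}
If the current coverage falls short of $|C(T^*)|$ by $d>0$, then some unchosen index in $T^*$ has gain at least $d/k$. So after $t$ steps the shortfall is at most $(1-1/k)^t|C(T^*)|\le e^{-t/k}|C(T^*)|$.
\end{proof}

\section{Exchanging an Element for a Dummy}

This section is deterministic. Fix a set system $\cS$.

\begin{definition}
Let $R\subseteq\U$ and $z\in\mathbb Z_{\ge0}^m$. In the \emph{padded instance}, the $j$th set consists of $S_j\cap R$ and $z_j$ dummy elements that lie in no other set. We write $G(R,z)$ for the greedy ordering of this instance.
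\end{definition}

Thus, once the indices in $T$ have been chosen, an index $j\notin T$ has gain $|(S_j\cap R)\setminus C(T)|+z_j$. Let $\mathbf e_i$ denote the $i$th unit vector.

\begin{lemma}\label{lem:exchange}
Let $\pi$ be an ordering of $[m]$, let $u\in\U\setminus R$, and suppose that $i$ is the first index in $\pi$ with $u\in S_i$. Then for every $z$,
\[
G(R\cup\{u\},z)=\pi\quad\Longrightarrow\quad G(R,z+\mathbf e_i)=\pi .
\]
\end{lemma}
\begin{proof}
Suppose inductively that both runs have chosen the same prefix of $\pi$. If the prefix contains $i$, then $u$ is covered and $i$ is no longer a candidate, so all gains agree in the two runs.

Otherwise $u$ is uncovered. In passing from the first run to the second, index $i$ loses $u$ and receives a dummy, so its gain is unchanged. The other sets containing $u$ lose one, and all remaining gains are unchanged. The next index of $\pi$ is either $i$ or the index of a set not containing $u$. It therefore keeps its gain while no other gain increases, so it is chosen again, also in case of a tie.
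\end{proof}

\section{Differentially Private Max Cover and Set Cover}

Algorithm~\ref{alg:main} runs greedy on a random padded instance and publishes only the ordering. Its first $k$ indices are our Max Cover solution. We assume $\epsilon\le1$ for now, and remove this assumption in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}[H]
\caption{Sample, Pad and Run Greedy}\label{alg:main}
\textbf{Input:} Universe $\U$, set system $\cS$, and privacy parameter $\epsilon\in(0,1]$.
\begin{algorithmic}[1]
\STATE Put each $u\in\U$ into $R$ independently with probability $p=\epsilon/3$.
\STATE Draw $z_1,\ldots,z_m$ independently, with $\Pr[z_i=j]=2^{-j-1}$ for $j=0,1,2,\ldots$
\STATE Output $G(R,z)$.
\end{algorithmic}
\end{algorithm}

With the gains stored in a priority queue, this takes time near-linear in $n+m+\sum_i|S_i|$.

\subsection{Privacy and Utility Guarantees}

\begin{theorem}\label{thm:privacy}
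Algorithm~\ref{alg:main} is $\epsilon$-differentially private for element-neighbors.
\end{theorem}
\begin{proof}
Fix an element $u$ and an ordering $\pi$. Let $P$ and $Q$ be the probabilities of outputting $\pi$ conditioned on $u\in R$ and on $u\notin R$, respectively. We claim that $P\le2Q$. If $u$ lies in no set, then $P=Q$. Otherwise, let $i$ be the first index in $\pi$ with $u\in S_i$, which does not depend on $R$ or $z$. The map $z\mapsto z+\mathbf e_i$ is injective and halves the probability of each vector. So Lemma~\ref{lem:exchange} gives the claim for each fixed value of $R\setminus\{u\}$, and hence on average.

The algorithm outputs $\pi$ with probability $(1-p)Q+pP$, which therefore lies between $(1-p)Q$ and $(1+p)Q$. But $Q$ does not depend on which sets contain $u$. Changing the memberships of $u$ thus changes the probability of $\pi$ by a factor of at most $\frac{1+p}{1-p}\le1+3p\le e^\epsilon$, where we used $p\le 1/3$.
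\end{proof}

For utility, we need just one fact about the padding:
\begin{equation}\label{eq:mgf}
\E[e^{\lambda z_i}]=\frac1{2-e^\lambda}\le3\qquad\text{for }0\le\lambda\le1/2 .
\end{equation}

\begin{theorem}\label{thm:utility}
Let $k\in[m]$ and $\eta,\beta\in(0,1)$, and let $\Delta$ be as in Theorem~\ref{thm:main}. With probability at least $1-\beta$, the first $k$ indices output by Algorithm~\ref{alg:main} form a $(1-1/e-\eta,\Delta)$-approximation.
\end{theorem}
\begin{proof}
Let $\alpha=1-1/e$, let $T^*$ be an optimal solution, and fix any $T\subseteq[m]$ of size $k$. By Lemma~\ref{lem:greedy} applied to the padded instance, the algorithm can select $T$ only if
\[
X:=|C(T)\cap R|+\sum_{i\in T}z_i-\alpha\,|C(T^*)\cap R|\ \ge\ 0 .
\]
This is a sum of independent terms, namely $X=\sum_{i\in T}z_i+\sum_{u\in\U}a_u\mathbf 1\{u\in R\}$ with
\[
a_u=\mathbf 1\{u\in C(T)\}-\alpha\mathbf 1\{u\in C(T^*)\}\in[-1,1].
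\]
We have $\sum_ua_u=|C(T)|-\alpha\OPT$ and $\sum_ua_u^2\le|C(T)\cup C(T^*)|\le2\OPT$. Set $\lambda=\eta/2$. Markov's inequality, \eqref{eq:mgf}, and the bound $e^x-1\le x+x^2$ for $|x|\le1$ give
\begin{align*}
\Pr[X\ge0]\le\E[e^{\lambda X}]
&\le3^k\prod_{u\in\U}\bigl(1+p(e^{\lambda a_u}-1)\bigr)
\le3^k\exp\Bigl(p\lambda\sum_{u\in\U}(a_u+\lambda a_u^2)\Bigr)\\
&\le3^k\exp\Bigl(\frac{\eta\epsilon}{6}\bigl(|C(T)|-(\alpha-\eta)\OPT\bigr)\Bigr).
\end{align*}
Sum this over the at most $\binom mk\le(3m/k)^k$ sets $T$ with $|C(T)|<(\alpha-\eta)\OPT-\Delta$. The probability of selecting one of them is at most $(9m/k)^ke^{-\eta\epsilon\Delta/6}=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\epsilon\le1$, combine Theorems~\ref{thm:privacy} and~\ref{thm:utility}. For $\epsilon>1$, replace every element by $r=\lceil\epsilon\rceil$ copies and run Algorithm~\ref{alg:main} with parameter $\epsilon/r$. Applying Theorem~\ref{thm:privacy} to one copy at a time gives $\epsilon$-privacy for element-neighbors. All coverage values and the error bound are multiplied by $r$, so dividing by $r$ gives the stated guarantee.\footnote{The number of copies can be kept polynomial. If $\epsilon$ exceeds $\epsilon^*=24\eta^{-2}(k\ln(9m/k)+\ln(1/\beta))$, use the parameters $\epsilon^*$ and $\eta/2$ instead. The additive error is then $\eta/2$, which is at most $(\eta/2)\OPT$ except in the trivial case $\OPT=0$.}
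\end{proof}

\begin{remark}
The argument also works in the setting of~\cite[Theorem~1.2]{GKKMS24}, where each $u$ holds a monotone submodular function $f_u:2^{[m]}\to[0,1]$. Give each $z_i$ the density $2^{-x}\ln2$ on $[0,\infty)$, and run greedy on $\sum_{u\in R}f_u(T)+\sum_{i\in T}z_i$. In Lemma~\ref{lem:exchange}, replace $\mathbf e_i$ by the vector $d$ of increments of $f_u$ along $\pi$. The next index of $\pi$ keeps its gain, and by submodularity no gain increases. Since $d\ge 0$ and $\sum_jd_j\le1$, we again have $P\le2Q$. Lemma~\ref{lem:greedy} holds for such objectives~\cite{NWF78}, so the utility proof applies with $a_u=f_u(T)-\alpha f_u(T^*)$ and with $4$ in place of $3$ in~\eqref{eq:mgf}.
\end{remark}

\subsection{Implicit Set Cover}

An ordering of $[m]$ defines an \emph{implicit set cover}~\cite{GLMRT10}: each element of $V=C([m])$ is assigned to the first set containing it, and the cost is the number of sets that are assigned an element. The formal version of Theorem~\ref{thm:intro-set-cover} is Theorem~\ref{thm:privacy} together with the following bound.

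\begin{theorem}
Suppose that $k\ge1$ sets cover $V$, and let $t=\lceil k\ln(2n)\rceil$. For any $\beta\in(0,1)$, with probability at least $1-\beta$, the output of Algorithm~\ref{alg:main} has cost at most $t+L$, where $L=\frac9\epsilon\bigl(t\ln(3m)+\ln(1/\beta)\bigr)$.
\end{theorem}
\begin{proof}
We may assume $t\le m$. Fix $T\subseteq[m]$ of size $t$, and let $M=V\setminus C(T)$. If $T$ is the set of the first $t$ indices, then Lemma~\ref{lem:greedy} gives
\[
|C(T)\cap R|+\sum_{i\in T}z_i\ge\Bigl(1-\frac1{2n}\Bigr)|V\cap R|\ge|V\cap R|-\frac12,
\]
so the integer $Y=\sum_{i\in T}z_i-|M\cap R|$ is nonnegative. By~\eqref{eq:mgf} and $1-e^{-1/2}\ge1/3$,
\[
\Pr[Y\ge0]\le\E[e^{Y/2}]\le3^t(1-p/3)^{|M|}\le3^te^{-\epsilon|M|/9}.
\]
There are at most $m^t$ choices of $T$. So with probability at least $1-(3m)^te^{-\epsilon L/9}=1-\beta$, the first $t$ sets miss at most $L$ elements of $V$. Each missed element adds at most one to the cost.
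\end{proof}

Finally, all of our privacy guarantees hold for element-neighbors, so Corollary~\ref{cor:node} follows as explained in Section~\ref{sec:dp}.

\end{document}
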